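# Worst-Case Delayed Feedback Capacity under Noise Autocorrelation Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study a power-constrained additive noise channel with noiseless feedback of delay $\nu$, when the noise autocorrelations are given only at lags $0,\dots,K$. We derive the best possible lower bound on the capacity, over all stationary ergodic noises with these autocorrelations, as a convex program. Without feedback, the worst noise above a power threshold is known to be the maximum-entropy autoregressive (AR) process. Above the same threshold, and for all sufficiently large delays, we show that the worst noise is instead a moving-average (MA) process of order at most $\nu-1$. Feedback of delay $\nu$ does not increase the capacity of this MA channel. Nevertheless, for nonwhite autocorrelations, it strictly increases the worst-case capacity at every delay and power, and we find the exact large-delay asymptotics of the increase. For $K=1$ we give two explicit capacity formulas. For large $\nu$ they cover all powers above the threshold, except for two intervals of vanishing relative width.

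## I. INTRODUCTION

The feedback capacity of a colored Gaussian noise channel is well understood when the noise spectrum is known. Cover and Pombra [2] gave a multi-letter expression, and Kim [3] turned it into a variational formula. For delayed feedback, Yanagi [4] gave upper bounds. Yang and Kavčić [1] absorbed the delay into the channel state and expressed the best stationary rate for ARMA noise through a Riccati equation. Sabag, Kostina and Hassibi [5] then obtained the capacity of such state-space channels as a convex program. Optimal codes for instantaneous feedback are treated in [6].

With delay $\nu$, the transmitter sees only noise samples that are at least $\nu$ steps old. In a fitted model of low order, the correlations at such lags are extrapolated. We ask how much of the rate computed in [1] can be guaranteed from the fitted autocorrelations $r_0,\dots,r_K$ alone.

The closest earlier work is by Diggavi and Cover [7], who treated this question without feedback. They showed that the maximum-entropy AR noise is the worst when the power is high enough. With feedback, the case of a noise power constraint alone is solved even for deterministic noise [8]. For discrete compound additive channels, feedback does not help under a uniformity condition [9]. To our recollection, the long version of [3] remarks that the AR noise need not be the worst under instantaneous feedback, and we do not claim that observation. We know of no earlier determination of the worst-case capacity for nonwhite autocorrelations and a finite delay.

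We describe a source by its feedback filter and its signal-to-noise spectrum, so that its rate does not depend on the noise. With this description we show that

1) the worst-case capacity is the value of a convex program, for every delay and power (Theorem 1);
2) above the threshold of [7] and for all large $\nu$, the worst noise is the maximum-entropy MA process of order at most $\nu-1$ (Theorem 2 and Corollary 1);
3) for nonwhite autocorrelations and every power, the guaranteed feedback gain is positive and decays as $\theta^{2\nu+o(\nu)}$ for an explicit $\theta<1$ (Theorem 3), whereas above the threshold the AR model promises at least $\theta^{\nu+o(\nu)}$ (Proposition 1);
4) for $K=1$, the worst-case capacity has explicit formulas on two ranges of power (Theorem 4).

**Notation:** The variable $z$ is the unit delay. For a function $f$ on the unit circle, $\int f$ is its mean, $f_j$ is its coefficient of $z^j$, and $\|f\|_2^2=\int|f|^2$. All coefficients are real. The real-valued trigonometric polynomials of degree at most $n$ form the space $\mathcal T_n$. The bounded functions with $f_j=0$ for all $j<\nu$ form the space $\mathcal B_\nu$, and $\mathcal B_\infty=\{0\}$. Bold letters are matrices, $h(\cdot)$ is differential entropy, and logarithms are natural.

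## II. CHANNEL MODEL

The channel is
$$R_t=X_t+N_t. \tag{1}$$
Fix $K\ge1$ and numbers $r=(r_0,\dots,r_K)$ whose Toeplitz matrix is positive definite. We call $r$ *nonwhite* if $r_j\neq0$ for some $j\ge1$. The assumptions are as follows.

1) The noise is zero-mean, stationary, ergodic and independent of the message, with $\mathrm E[N_tN_{t+j}]=r_j$ for $0\le j\le K$. Such a noise is called *admissible*. It need not be Gaussian.
2) The input $X_t$ is a function of the message and of $R_1,\dots,R_{t-\nu}$, where $\nu\ge1$. The value $\nu=\infty$ means no feedback.
3) A code of length $n$ satisfies $\mathrm E\sum_{t=1}^nX_t^2\le nP$, where $P>0$.

Let $C_\nu(N,P)$ be the capacity for a known noise law, under vanishing average error probability. The *worst-case capacity* is
$$C^{\rm wc}_\nu(P)=\inf_{N\text{ admissible}}C_\nu(N,P). \tag{2}$$

An *ARMA spectrum* is a rational function that is finite and positive on the circle. We write $C_\nu(S,P)$ for the capacity with Gaussian noise of spectrum $S$. The Yule–Walker equations give an admissible spectrum
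$$S_{\rm AR}=1/|a|^2,$$
where $a$ is a polynomial of degree at most $K$, with $a_0>0$ and no zeros in the closed unit disc. Put
$$\lambda=P+r_0,\qquad P_0=\max S_{\rm AR}-r_0 .$$
The power $P_0$ is the threshold at which water-filling covers $S_{\rm AR}$.

For $T\in\mathcal T_K$, write $\langle T,r\rangle=\sum_{|j|\le K}T_jr_{|j|}$. This equals $\int TS$ for every admissible spectrum $S$.

## III. WORST-CASE INFORMATION RATE

*Definition 1:* A pair $(T,B)\in\mathcal T_K\times\mathcal B_\nu$ is *feasible* if
$$|B|^2\le T\ \text{ a.e.},\qquad \langle T,r\rangle\le P .$$
We associate with it the function
$$Q=1+T+2\operatorname{Re}B=|1+B|^2+(T-|B|^2). \tag{3}$$
□

Here $B$ is the filter applied to the past noise. The functions $T$ and $Q$ play the roles of the input and output spectra divided by the noise spectrum.

*Lemma 1 (Achievability):* For every feasible pair and every admissible noise, $C_\nu(N,P)\ge\frac12\int\log Q$. (proof in Appendix) □

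*Lemma 2 (Converse):* Let $S$ be an ARMA spectrum. Suppose that $\mu S=s+\Lambda$, where $\mu>0$ is a constant and $s>0$, $\Lambda\ge0$ are continuous. Then
$$2C_\nu(S,P)\le\int(s-1-\log s)+\mu P+\Phi(s,\Lambda), \tag{4}$$
where $\Phi(s,\Lambda)$ is the supremum of $2\operatorname{Re}\int sB-\int\Lambda|B|^2$ over continuous $B\in\mathcal B_\nu$. (proof in Appendix) □

Lemma 1 uses the signaling of [2] with a mismatched Gaussian decoder, in the spirit of [10]. Lemma 2 is a delayed form of the Lagrangian bounds of [3]. In the worst case the two bounds meet.

*Theorem 1 (Worst-case capacity):* For $1\le\nu\le\infty$ and $P>0$,
$$C^{\rm wc}_\nu(P)=\max_{(T,B)\text{ feasible}}\ \frac12\int\log\,(1+T+2\operatorname{Re}B). \tag{5}$$
The infimum in (2) is unchanged if it is restricted to Gaussian ARMA noise. A feasible $Q^*$ is optimal if and only if
$$\int Q/Q^*\le1\quad\text{for every feasible }Q. \tag{6}$$
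(proof in Appendix) □

For $\nu=\infty$ and $P\ge P_0$, the function $Q^*=\lambda|a|^2$ is feasible and satisfies (6). This recovers the value $C^{\rm wc}_\infty(P)=\frac12\log(\lambda a_0^2)$ of [7].

## IV. WORST-CASE CAPACITY COMPUTATION

### A. The Worst Noise Is a Moving Average

We first construct the candidate noise by covariance selection [11]. We keep the given autocorrelations, set those at lags $\nu$ and beyond to zero, and maximize the entropy over the rest.

*Lemma 3:* Let $K<\nu<\infty$, and suppose that some strictly positive element of $\mathcal T_{\nu-1}$ has coefficients $r_0,\dots,r_K$. Then there is exactly one polynomial $m$ of degree less than $\nu$, with $m_0>0$ and no zeros in the closed disc, such that
$$(|m|^2)_j=r_j\ \ (0\le j\le K),\qquad (|m|^{-2})_j=0\ \ (K<j<\nu). \tag{7}$$
The hypothesis holds for all large $\nu$, and $\|m-1/a\|_\infty\to0$ exponentially fast. □

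*Proof:* Let $\mathcal S$ be the compact convex set of nonnegative elements of $\mathcal T_{\nu-1}$ with coefficients $r_0,\dots,r_K$. Let $S^*$ maximize $\int\log S$ on $\mathcal S$. The argument for (6) gives $\int S/S^*\le1$ for all $S\in\mathcal S$, so $1/S^*$ is integrable. A zero of $S^*$ on the circle would be at least double, so $S^*>0$.

Factor $S^*=|m|^2$. Varying the free coefficients gives (7). Conversely, (7) implies $\int S/|m|^2=1$ on $\mathcal S$. By Jensen's inequality, $|m|^2$ is then the unique maximizer.

The truncation of $S_{\rm AR}$ to degree $\nu-1$ converges to $S_{\rm AR}$ uniformly and exponentially fast. For large $\nu$ it is therefore a positive member of $\mathcal S$. Comparing with it gives $\log m_0^2\ge-\log a_0^2-O(e^{-c\nu})$ for some $c>0$. Since $|a|^2\in\mathcal T_K$, we also have $\int|am|^2=\int|a|^2S_{\rm AR}=1$. Hence
$$\|am-1\|_2^2=2-2a_0m_0=O(e^{-c\nu}).$$
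The polynomial $am-1$ has at most $\nu+K$ terms, so its supremum norm is exponentially small too. ∎

We call $m$ the *MA model*. By (7),
$$|m|^{-2}=y+b+\bar b,\qquad y\in\mathcal T_K,\quad b\in\mathcal B_\nu .$$
Multiply this identity by $m$. Neither $1/\bar m$ nor $\bar bm$ contains positive powers of $z$, so
$$\kappa:=bm=-\sum_{j=\nu}^{\nu+K-1}(ym)_j\,z^j. \tag{8}$$
The polynomial $\kappa$ depends only on $y$ and the last $K$ coefficients of $m$.

*Theorem 2 (Exact worst noise):* Under the hypothesis of Lemma 3,
$$C^{\rm wc}_\nu(P)\le C_\nu(|m|^2,P)\le\frac12\log\frac{P+r_0}{m_0^2}. \tag{9}$$
Equality holds throughout if and only if
$$\|m+\lambda\kappa\|_\infty^2\le\lambda. \tag{10}$$
If (10) is strict, then $|m|^2$ is the only Gaussian ARMA noise that attains the infimum in (2). □

*Proof:* Apply Lemma 2 with $s=|m|^2/\lambda$, $\mu=1/\lambda$ and $\Lambda=0$. Since $s$ has degree less than $\nu$, we have $\Phi=0$, and (9) follows.

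Every feasible pair satisfies $\int Q|m|^2=r_0+\langle T,r\rangle\le\lambda$. By Jensen's inequality, $\int\log Q=\log(\lambda/m_0^2)$ holds exactly when $Q=\lambda/|m|^2$. Since $\nu>K$, this determines the pair:
$$T=\lambda y-1,\qquad B=\lambda\kappa/m .$$
This pair has $\langle T,r\rangle=P$. By (3), it is feasible exactly when $|1+B|^2\le Q$, which is (10). Theorem 1 now gives the stated equivalence.

Suppose that (10) is strict, and let $S\ne|m|^2$ be an admissible ARMA spectrum. Both spectra have mean $r_0$, and they differ at some lag $L>K$. Hence some $\varphi\in\mathcal T_L$ has $\int\varphi S=0$ and $\int\varphi|m|^2>0$. For small $\varepsilon>0$, the pair $(T+\varepsilon\varphi,B)$ is feasible for the autocorrelations of $S$ up to lag $L$. Its objective exceeds that of $(T,B)$, because $\int\varphi/Q>0$. Lemma 1, with $L$ in place of $K$, gives $C_\nu(S,P)>C^{\rm wc}_\nu(P)$. ∎

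*Corollary 1:* Fix $P>P_0$. For all sufficiently large $\nu$, the MA model is the unique worst Gaussian ARMA noise, and
$$C^{\rm wc}_\nu(P)=C_\nu(|m|^2,P)=C_\infty(|m|^2,P)=\frac12\log\frac{P+r_0}{m_0^2}.$$
□

*Proof:* By Lemma 3, $y$ stays bounded and the last $K$ coefficients of $m$ tend to zero. Thus $\|\kappa\|_\infty\to0$. Also $\|m\|_\infty^2\to\max S_{\rm AR}<\lambda$. For large $\nu$, therefore, (10) is strict and water-filling covers the spectrum $|m|^2$. ∎

In this regime feedback is useless on the worst channel. It helps by raising the capacity of the noises that would otherwise be worse.

### B. The Guaranteed Feedback Gain

We now allow every $P>0$. Let $Q^0=1+T^0$ be the maximizer in (5) for $\nu=\infty$, which is unique by strict concavity. Define
$$\Delta_\nu=C^{\rm wc}_\nu(P)-C^{\rm wc}_\infty(P),\qquad d_\nu=\min_{s\in\mathcal T_{\nu-1}}\|1-sQ^0\|_2 .$$

*Theorem 3 (Guaranteed gain):* Let $r$ be nonwhite and fix $P>0$. Then $\Delta_\nu>0$ for every finite $\nu$. As $\nu\to\infty$,
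$$\Delta_\nu=\left(\tfrac14+o(1)\right)d_\nu^2=\theta^{2\nu+o(\nu)}, \tag{11}$$
where $\theta\in(0,1)$ is the largest modulus of a zero of the Laurent polynomial $Q^0$ inside the unit disc. □

*Proof:* First, $Q^0$ is not constant. Otherwise $T^0=P/r_0>0$, and optimality would give $\int\varphi=0$ for every $\varphi\in\mathcal T_K$ with $\langle\varphi,r\rangle=0$. This would make $r$ white. Hence $1/Q^0$ is not a trigonometric polynomial, and $d=d_\nu$ is positive.

Since $Q^0$ is bounded above and below, $d^2$ is comparable to $\sum_{j\ge\nu}(1/Q^0)_j^2$. Partial fractions then give $d=\theta^{\nu+o(\nu)}$.

Let $s$ attain $d$, and put $u=1-sQ^0$. The normal equations say that $(uQ^0)_j=0$ for $|j|<\nu$. The degree of $uQ^0$ is less than $\nu+2K$. Therefore
$$uQ^0=2\operatorname{Re}B^1,$$
where $B^1\in\mathcal B_\nu$ has at most $2K$ terms. In particular, $\|B^1\|_\infty$ and $\|u\|_\infty$ are $O(d)$.

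*Lower bound.* Let $\chi$ be the outer function with $\chi_0>0$ and
$$|\chi|=\min\{1,\sqrt{T^0}/\|B^1\|_\infty\}.$$
Since $\log T^0$ is integrable, $\chi_0=\exp\int\log|\chi|\to1$. Hence $\|1-\chi\|_2^2\le2-2\chi_0\to0$.

The pair $(T^0,\chi B^1)$ is feasible. Put $v=2\operatorname{Re}(\chi B^1)/Q^0$. Then $\|v\|_\infty=O(d)$ and $\|v-u\|_2=o(d)$. Moreover $\int sQ^0v=0$, so $\int v=\int uv$. Consequently
$$2\Delta_\nu\ge\int\log(1+v)=\int\left(uv-\tfrac12v^2\right)+O(d^3)=\left(\tfrac12+o(1)\right)d^2 .$$

*Upper bound.* We have $1/Q^0-s=2\operatorname{Re}B^1/(Q^0)^2$. The coefficients of $(Q^0)^{-2}$ tend to zero, so the coefficients of $1/Q^0-s$ with $|j|\le K$ are $o(d)$. Add these terms to $s$. For $\nu>K$, the result $\tilde s\in\mathcal T_{\nu-1}$ agrees with $1/Q^0$ at all $|j|\le K$.

Put $\tilde u=1-\tilde sQ^0$. Then $\int\tilde u=0$ and $\|\tilde u-u\|_\infty=o(d)$. In particular, $\tilde s>0$ for large $\nu$. For every feasible pair, (6) with $\nu=\infty$ gives
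$$\int\tilde sQ=\int\tilde s(1+T)=\int(1+T)/Q^0\le1 .$$
Hence $\int\log Q\le-\int\log\tilde s$, and
$$2\Delta_\nu\le-\int\log(1-\tilde u)=\left(\tfrac12+o(1)\right)d^2 .$$
This proves (11). Since $\Delta_\nu$ is nonincreasing, it is positive for every finite $\nu$. ∎

The fitted AR model promises a much larger gain.

*Proposition 1:* If $r$ is nonwhite and $P>P_0$, then
$$C_\nu(S_{\rm AR},P)-C^{\rm wc}_\infty(P)\ge\theta^{\nu+o(\nu)} .$$
□

*Proof:* Put $\varepsilon=(\lambda/\max S_{\rm AR})^{1/2}-1>0$. For $j\ge\nu$, let $\gamma=(S_{\rm AR})_j$ and set
$$B=\varepsilon\operatorname{sgn}(\gamma)z^j,\qquad Q=(\lambda+2\varepsilon|\gamma|)|a|^2,\qquad T=Q-1-2\operatorname{Re}B .$$
Then $|1+B|^2\le Q$ and $\int TS_{\rm AR}=P$. Lemma 1, with $\max(j,K)$ in place of $K$, gives a gain of at least $\frac12\log(1+2\varepsilon|\gamma|/\lambda)$. Here $Q^0=\lambda/S_{\rm AR}$, so the largest $|\gamma|$ over $j\ge\nu$ is $\theta^{\nu+o(\nu)}$. ∎

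Thus, above the threshold, only an exponentially small fraction of the AR model's feedback gain follows from the fitted autocorrelations.

### C. One Known Correlation

Let $K=1$, $r_0=1$ and $r_1=\rho\in(0,1)$. Negative $\rho$ reduces to this case by the substitution $z\to-z$ in (5).

*Theorem 4 (Explicit capacities):*

a) Let $\nu\ge2$ and $\rho<(2\nu-2)/(2\nu+1)$. Write $\sigma_i=\sinh(i\tau)$ and $A=\sum_{i=1}^\nu\sigma_i^2$. Choose $\tau>0$ such that $\sum_{i=2}^\nu\sigma_i\sigma_{i-1}=\rho A$, and put
$$\eta=\frac1{\sqrt A}\sum_{i=1}^\nu\sigma_i,\qquad k=\frac{\sqrt A\,\sigma_1}{\sigma_\nu\sigma_{\nu+1}} .$$
Then
$$C^{\rm wc}_\nu(P)=\frac12\log\frac{(1+P)\sum_{i=1}^\nu\sinh^2(i\tau)}{\sinh^2(\nu\tau)} \tag{12}$$
if and only if $\eta+k(1+P)\le\sqrt{1+P}$.

b) Let $\nu\ge1$ and $g>1$, and let
$$P=\min_{0\le\beta\le1}\left[(g-\beta^\nu)^2-2\rho g\beta(g-\beta^\nu)+g^2\beta^2\right]. \tag{13}$$
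Then $C^{\rm wc}_\nu(P)\ge\log g$. Equality holds if some minimizer $\beta\in(0,1)$ satisfies
$$g\ge\frac1{1-\beta}+\sqrt{\frac{\nu+g\beta^{-\nu}}{1-\beta^2}} . \tag{14}$$

c) Fix $\rho$ and $\varepsilon\in(0,1)$, and put $\bar P_\nu=\rho^{-2\nu}/(1-\rho^2)$. Here $P_0=2\rho/(1-\rho)$. For all large $\nu$, part a) gives the capacity for $P_0+\varepsilon\le P\le(1-\varepsilon)\bar P_\nu$, and part b) gives it for all $P\ge(1+\varepsilon)\bar P_\nu$. □

*Proof of a):* The ratio $\sum\sigma_i\sigma_{i-1}/A$ tends to $(2\nu-2)/(2\nu+1)$ as $\tau\to0$, and to $0$ as $\tau\to\infty$. So $\tau$ exists. Put
$$m=\frac1{\sqrt A}\sum_{j=0}^{\nu-1}\sigma_{\nu-j}z^j,\qquad y=\frac{A\,(2\cosh\tau-z-z^{-1})}{\sigma_\nu\sigma_{\nu+1}} .$$
The coefficients of $m$ are positive and strictly decreasing, so $m$ has no zeros in the closed disc (Eneström–Kakeya). The spectrum $|m|^2$ is admissible.

The recursion $\sigma_{i-1}+\sigma_{i+1}=2\sigma_i\cosh\tau$ shows that $ym+kz^\nu$ equals $1/m_0$ plus a multiple of $z^{-1}$. Hence the real function
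$$y|m|^2+2k\operatorname{Re}(z^\nu\bar m)=(ym+kz^\nu)\bar m+kz^{-\nu}m$$
has constant term $1$ and no positive powers. It therefore equals $1$, so $|m|^{-2}=y+2\operatorname{Re}(kz^\nu/m)$.

Thus $m$ is the MA model and $\kappa=kz^\nu$. The polynomial $m+\lambda\kappa$ has positive coefficients, so its supremum norm is $\eta+\lambda k$. The claim follows from Theorem 2.

*Proof of b):* Put $t=g-\beta^\nu-g\beta z$, $B=z^\nu t$ and $T=|t|^2$. The bracket in (13) is $\langle T,r\rangle$, so a minimizer gives a feasible pair. For this pair $Q=|G|^2$, where
$$G=1+B=(1-\beta z)D,\qquad D=gz^\nu+\sum_{j=0}^{\nu-1}\beta^jz^j .$$
Jensen's formula gives $\int\log|G|\ge\log g$, which proves the lower bound.

Now assume (14), and let $c=1/D(1/\beta)=1/(\nu+g\beta^{-\nu})$. Since $g>1/(1-\beta)$, all zeros of $D$ lie in the open disc, and $t$ has no zero in the closed disc. Thus $\int\log|G|=\log g$, and this remains true for nearby $\beta$. On the circle, (14) gives $|D|^2\ge1/(c(1-\beta^2))$. Hence
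$$s=\frac1{|G|^2}>0,\qquad \Lambda=\frac1T\left(\frac{c(1-\beta^2)}{|1-\beta z|^2}-s\right)\ge0 .$$

Write $1/G=c/(1-\beta z)+E/D$, where $E$ is a polynomial of degree less than $\nu$. The function $E/D$ has only negative powers. Using $sB=1/\bar G-s$, we obtain
$$sB-\Lambda T=\overline{E/D}-\frac{c\beta z}{1-\beta z},$$
which has only positive powers. Dividing by $B$ shows that $s-\Lambda\bar B$ has only powers $z^j$ with $j>-\nu$. Therefore
$$\int sB'=\int\Lambda\bar BB'\quad\text{for all }B'\in\mathcal B_\nu . \tag{15}$$
Completing the square gives $\Phi(s,\Lambda)=\int\Lambda T=\int sB$.

Next we show that $s+\Lambda$ is proportional to an admissible spectrum. Let a dot denote $\partial/\partial\beta$. By (15),
$$0=\frac{\partial}{\partial\beta}\int\log|G|^2=\int s(\dot T+2\operatorname{Re}\dot B)=\int(s+\Lambda)\dot T .$$
Minimality in (13) gives $\langle\dot T,r\rangle=0$. Also $\dot T\ne0$, since $\int\log T=2\log(g-\beta^\nu)$ has a nonzero derivative.

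The functionals $\varphi\mapsto\int(s+\Lambda)\varphi$ and $\varphi\mapsto\langle\varphi,r\rangle$ on the two-dimensional space $\mathcal T_1$ thus have the same kernel. Both are positive at $\varphi=1$. Hence $s+\Lambda=\mu S$, with $\mu>0$ and $S$ an admissible ARMA spectrum. Finally, $\mu P=\int(s+\Lambda)T$, so
$$\int s+\mu P+\Phi(s,\Lambda)=\int s(1+T+2\operatorname{Re}B)=1 .$$
Lemma 2 gives $C_\nu(S,P)\le\log g$.

*Proof of c):* By Lemma 3, $m$ converges exponentially fast to $\sqrt{1-\rho^2}/(1-\rho z)$. Since $2\cosh\tau=(m_0+m_2)/m_1$, the difference $e^{-\tau}-\rho$ is exponentially small. Hence
$$\eta^2\to\frac{1+\rho}{1-\rho}=1+P_0,\qquad k=\frac{\sigma_1}{m_0\sigma_{\nu+1}}\sim\sqrt{1-\rho^2}\,\rho^\nu .$$
The roots of $kx^2-x+\eta$ are $\eta+o(1)$ and $(1+o(1))/k$. This gives the first range.

The bracket in (13) equals $g^2[1-\rho^2+(\beta-\rho)^2]+O(g)$, uniformly in $\nu$ and $\beta$. So every minimizer is $\rho+O(g^{-1/2})$, and $P=(1-\rho^2)g^2+O(g)$. By continuity, for large $\nu$ each $P\ge(1+\varepsilon)\bar P_\nu$ arises from some
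$$g\ge(1+\varepsilon/3)\rho^{-\nu}/(1-\rho^2).$$
Then $\beta^\nu=(1+o(1))\rho^\nu$. The right side of (14) is therefore at most $[(1+\varepsilon/3)^{-1/2}+o(1)]g$, which is less than $g$. ∎

*Example:* Let $\rho=0.3$ and $\nu=2$. Then $m=(3+z)/\sqrt{10}$, $\eta=4/\sqrt{10}$ and $k=\sqrt{10}/24$. For $1.58\le P\le34.8$,
$$C^{\rm wc}_2(P)=\frac12\log\frac{1+P}{0.9},\qquad C^{\rm wc}_\infty(P)=\frac12\log\frac{1+P}{0.91}.$$

At every fixed power, including powers below $P_0$, the asymptotic gain is also explicit.

*Corollary 2:* For $K=1$ and fixed $P>0$, we have $\Delta_\nu\sim\frac12(1-\theta^2)\theta^{2\nu}$. Here $\theta=\rho$ if $P\ge P_0$. Otherwise $\theta/(1-\theta)^2=P/(2(1-\rho))$. □

*Proof:* For $P\ge P_0$ we have $Q^0=\lambda|a|^2$, so $\theta=\rho$. Let $P<P_0$. If $T^0$ were strictly positive, optimality would make the first two coefficients of $1/Q^0$ proportional to $r$. This would force $Q^0=\lambda|a|^2$, which is not feasible. So $T^0$ is a multiple of $|1-z|^2$ or of $|1+z|^2$. The power constraint allows the larger multiple in the first case, giving $T^0=P|1-z|^2/(2(1-\rho))$. This determines $\theta$.

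The products $sQ^0$ with $s\in\mathcal T_{\nu-1}$ are exactly the $f\in\mathcal T_\nu$ with $f(\theta)=\sum_jf_j\cosh(j\log\theta)=0$. The distance from $1$ to this hyperplane satisfies
$$d_\nu^{-2}=\sum_{|j|\le\nu}\cosh^2(j\log\theta)\sim\frac{\theta^{-2\nu}}{2(1-\theta^2)} .$$
Now apply (11). ∎

## V. CONCLUSION

We determined the largest lower bound on the delayed feedback capacity that follows from finitely many noise autocorrelations. Above the water-filling threshold and for large delays, the bound is attained by an MA noise whose order is set by the delay. In that regime, for nonwhite autocorrelations, all but an exponentially small fraction of the AR model's feedback gain rests on its extrapolated correlations.

Outside the ranges of Theorems 2 and 4, we have the convex program (5) and the asymptotics (11), but no explicit solution. We do not know whether an ARMA noise attains the infimum there.

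## APPENDIX

We use the following form of Szegő's theorem. For a positive continuous $f$, the $n\times n$ Toeplitz matrix $(f_{i-j})$ has log-determinant at least $n\int\log f$. We write $\mathsf F_L$ for the Fejér mean, which multiplies $f_j$ by $(1-|j|/L)_+$. It averages over rotations, so $|\mathsf F_LB|^2\le\mathsf F_L|B|^2$ and $\int\log\mathsf F_Lf\ge\int\log f$.

### A. Proof of Lemma 1

Replace $(T,B)$ by $((1-\varepsilon)T+\varepsilon P/(2r_0),\,(1-\varepsilon)B)$. This makes both constraints uniformly strict, and the new $Q$ is at least $1-\varepsilon$ times the old one. Next replace $B$ by $\mathsf F_LB$. For large $L$ the constraints stay strict, because $\mathsf F_LT\to T$ uniformly. The objective converges by bounded convergence. We may therefore assume that $B$ is a polynomial, $T-|B|^2\ge\delta>0$, and $\langle T,r\rangle<P$.

Let $\mathbf T,\mathbf B,\mathbf Q$ be the $n\times n$ Toeplitz matrices of $T,B,Q$. Put
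$$\mathbf G=\mathbf I+\mathbf B,\qquad \mathbf U=\mathbf T-\mathbf B^{\mathsf T}\mathbf B .$$
Truncating a convolution cannot increase its norm, so $\mathbf U\succeq\delta\mathbf I$. Also $\mathbf Q=\mathbf G^{\mathsf T}\mathbf G+\mathbf U$. With $N=(N_1,\dots,N_n)^{\mathsf T}$, define
$$\boldsymbol\Sigma=\mathbf I-\mathbf G\mathbf Q^{-1}\mathbf G^{\mathsf T}=(\mathbf I+\mathbf G\mathbf U^{-1}\mathbf G^{\mathsf T})^{-1},\qquad \alpha=\frac{\mathrm E[N^{\mathsf T}\mathbf UN]}{\operatorname{tr}\boldsymbol\Sigma}.$$
The number $\alpha$ and the eigenvalues of $\boldsymbol\Sigma$ lie between positive constants independent of $n$.

Draw independent codewords $V\sim\mathcal N(0,\alpha\boldsymbol\Sigma)$ and send $X=V+\mathbf BN$. This respects the delay, because the transmitter recovers $N_t=R_t-X_t$ from the feedback. The expected energy is $\mathrm E[N^{\mathsf T}\mathbf TN]=n\langle T,r\rangle+O(1)$.

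Let $p$ and $q$ be the densities of $\mathcal N(0,\alpha\mathbf Q^{-1})$ and $\mathcal N(0,\alpha\mathbf I)$. The decoder uses the score
$$\imath(v,x)=\log\frac{p(\mathbf G^{-1}(x-v))}{q(x)} .$$
Since $\det\mathbf G=1$ and $\boldsymbol\Sigma+\mathbf G\mathbf Q^{-1}\mathbf G^{\mathsf T}=\mathbf I$, we have $\mathrm E\,e^{\imath(V,x)}=1$ for every fixed $x$. A wrong codeword is independent of the output, so its score exceeds $n\gamma$ with probability at most $e^{-n\gamma}$.

The transmitted codeword produces $R=V+\mathbf GN$, and its score is
$$\imath(V,R)=\frac12\log\det\mathbf Q+\frac{\|V\|^2+2V^{\mathsf T}\mathbf GN-N^{\mathsf T}\mathbf UN}{2\alpha}.$$
The terms $\|V\|^2$ and $N^{\mathsf T}\mathbf UN$ have the same mean. Each is within $o(n)$ of it in probability, by Chebyshev's inequality and the ergodic theorem respectively. The cross term has mean zero and variance $O(n)$. Hence $\imath(V,R)\ge\frac n2\int\log Q-o(n)$ in probability.

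Threshold decoding therefore has vanishing average error probability at every rate below $\frac12\int\log Q$. Since $\langle T,r\rangle<P$, Markov's inequality shows that the codebook meets the power constraint with probability bounded away from zero. Some sequence of codebooks thus has both properties. ∎

### B. Proof of Lemma 2

Write $N=H(z)W$, where $W$ is unit white Gaussian noise, $|H|^2=S$, and $H$ has no zeros or poles in the closed disc. For a code of length $n$, put $\hat X=\sum_{t=1}^nX_tz^t$, and define $\hat N,\hat W,\hat R$ in the same way.

Given the message $\mathcal M$, the chain rule gives
$$h(R_1^n\mid\mathcal M)=h(N_1^n)\ge\frac n2\left(\log2\pi e+\int\log S\right).$$
Bound $h(R_1^n)$ by the cross-entropy with the centered Gaussian law whose inverse covariance is the Toeplitz matrix of $s/S$. This yields
$$\frac2nI(\mathcal M;R_1^n)\le\frac1n\,\mathrm E\int\frac sS|\hat R|^2-1-\int\log s. \tag{16}$$
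We have $(\mathrm E\|\hat N-H\hat W\|_2^2)^{1/2}\le\sum_j|H_j|\sqrt{2j}<\infty$. So $\hat R$ may be replaced in (16) by $\hat X+H\hat W$, with an error of $O(n^{-1/2})$.

Define
$$T=\frac{\mathrm E|\hat X|^2}{nS},\qquad B=\frac{\mathrm E[\hat X\overline{\hat W}]}{nH}.$$
Since $\mathrm E[X_tW_i]=0$ for $i>t-\nu$, the function $B$ is a continuous member of $\mathcal B_\nu$. The Cauchy–Schwarz inequality gives $|B|^2\le T$, and the power constraint gives $\int TS\le P$. Therefore
$$\frac1n\,\mathrm E\int\frac sS|\hat X+H\hat W|^2=\int s(1+T+2\operatorname{Re}B)\le\int s+\mu P-\int\Lambda|B|^2+2\operatorname{Re}\int sB .$$
Fano's inequality and (16) now give (4). ∎

### C. Proof of Theorem 1

*Existence and optimality.* A feasible $T$ is nonnegative, has degree at most $K$, and satisfies $\int TS_{\rm AR}\le P$. Hence feasible pairs are uniformly bounded. They form a closed convex set in $L^2\times L^2$. The objective is concave and, by Fatou's lemma, upper semicontinuous. Weak compactness gives a maximizer $Q^*$. Put $J=\int\log Q^*\ge0$.

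For a feasible $Q$, the function $x^{-1}\log(1+x(Q/Q^*-1))$ has a nonpositive integral for $0<x\le\frac12$. It is bounded below, and it increases to $Q/Q^*-1$ as $x\downarrow0$. This proves (6). The sufficiency of (6) follows from Jensen's inequality.

Lemma 1 gives $2C^{\rm wc}_\nu(P)\ge J$. It remains to construct admissible ARMA spectra whose capacity approaches $J/2$.

*Multipliers.* Fix $\varepsilon>0$. Taking $Q=1$ in (6) shows that $1/Q^*$ is integrable. A Fejér mean $s$ of $1/Q^*$ of high enough order is then a positive trigonometric polynomial with
$$-\int\log s\le J,\qquad \int sQ\le1+\varepsilon\quad\text{for all feasible }Q .$$
Consider maximizing $\int sQ$ over feasible pairs with continuous $B$. Regard $|B|^2-T\le0$ as a convex constraint with values in the continuous even functions. The pair $(P/(2r_0),0)$ is strictly feasible.

A convex program with a finite value and a strictly feasible point has nonnegative multipliers for which the Lagrangian has the same supremum [12, Sec. 8.3]. Thus there are a finite even measure $\Lambda\ge0$ and a number $\mu\ge0$ such that
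$$\int sQ+\int(T-|B|^2)\,d\Lambda+\mu(P-\langle T,r\rangle)\le1+\varepsilon$$
for all $T\in\mathcal T_K$ and all continuous $B\in\mathcal B_\nu$. Since $T$ is unrestricted, $s+\Lambda$ has coefficients $\mu r_0,\dots,\mu r_K$. In particular, $\mu>0$. With $\Phi$ defined for measures by the same formula,
$$\int s+\mu P+\Phi(s,\Lambda)\le1+\varepsilon. \tag{17}$$

*Smoothing.* Put $s'=\mathsf F_Ls$ and
$$\Lambda'=\mathsf F_L\Lambda+\mu\Big(\varepsilon S_{\rm AR}+\sum_{|j|\le K}\frac{|j|}Lr_{|j|}z^j\Big),$$
with $L>K$ so large that the expression in parentheses is positive. Then $S=(s'+\Lambda')/(\mu(1+\varepsilon))$ is an admissible ARMA spectrum. For every continuous $B\in\mathcal B_\nu$,
$$2\operatorname{Re}\int s'B-\int\Lambda'|B|^2\le2\operatorname{Re}\int s\,\mathsf F_LB-\int|\mathsf F_LB|^2\,d\Lambda\le\Phi(s,\Lambda).$$
Also $\int s'=\int s$ and $-\int\log s'\le J$. Lemma 2 and (17) now give
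$$2C_\nu(S,P)\le J+\varepsilon+\varepsilon\mu P\le J+\varepsilon+\varepsilon(1+\varepsilon).$$
Letting $\varepsilon\to0$ completes the proof. ∎
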